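# Head-to-head Learning with Mentor Feedback Requires Online Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from a mentor when the learner and the mentor play the same game. Each training example consists of a symmetric two-player game and the mentor's action in it. On a new game from the same distribution, the learner should do as well as the mentor under every utility function in a given class. Although the data are i.i.d., we prove that this is possible if and only if the class is online learnable against an adversary. In particular, no number of examples suffices to make the learner's payoff even approximately stochastically dominate the mentor's, although the relevant class has VC dimension one. With $K$ actions and constant accuracy, dominance takes $(\log\log K)^{\Theta(1)}$ examples, far fewer than online-to-batch conversion uses. For other statistically simple classes, that conversion is optimal up to a constant factor.

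**Keywords:** multi-objective learning, random matrix games, online-to-batch conversion, Littlestone dimension

## 1. Introduction

We consider a learner that watches a *mentor* act in random contexts, and must then act in new contexts itself. Nobody tells the learner how outcomes are valued. It therefore tries to keep up with the mentor under every utility function in some class.

Agarwal et al. (2014) solved this problem for convex combinations of $n$ objectives. Their algorithm needs $O(\log n/\varepsilon^2)$ examples, regardless of the number of actions and of how the mentor behaves. They point out that it relies on an online learner even though the examples are i.i.d., and they ask about other classes of utility functions. The same detour through online learning is now standard in multicalibration, omniprediction and learning from demonstrations.

The detour has a price. Very simple classes, such as thresholds on the line, are not online learnable. Yet a few examples suffice to *evaluate* any proposed decision rule under all thresholds at once. By analogy with classification, one expects a better batch algorithm to replace the online complexity of the class by its VC dimension.

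We show that no such algorithm exists once the outcome of an action may depend on what the other party does. This is the situation of two firms setting prices, two bidders in an auction, or two answers compared side by side by a judge. The online method extends to this setting with almost no change. We prove that whenever it fails, every other method fails too.

**Our contributions.** Our main result is that a class of utilities can be learned from i.i.d. mentor feedback exactly when it is online learnable. The lower bound is information-theoretic and places no restriction on the learner. For a Boolean class of Littlestone dimension $L$, the sample complexity at constant accuracy is $\Omega(\log L)$ and $O(L)$.

We then examine both ends of this range. For thresholds, we give an algorithm that uses $\mathrm{polylog}(L)$ examples, so the general lower bound is tight up to a polynomial. For a real-valued class whose ordinary Rademacher complexity is $O(\sqrt{\log m/m})$, we show that the online bound is tight up to a constant. The impossibility also arises for contexts exactly like those of Agarwal et al., with a fixed number of objectives, if actions are compared by a nonlinear rule.

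**Organization of the paper.** Section 2 gives the model and the theorems, and Section 3 explains the obstacle informally. Sections 4 and 5 contain the algorithms, and Section 6 the lower bounds. Appendix A treats a fixed number of objectives.

**Related work.** Competing with a mentor under all rewards in a class goes back to Abbeel and Ng (2004) and Syed and Schapire (2008). Our model and Algorithm 1 extend those of Agarwal et al. (2014). Recent work obtains guarantees for finite classes (Joshi et al., 2025) and for classes with small uniform covers (Dewasurendra, 2026; Viano et al., 2026). Feldman et al. (2010) and Duersch et al. (2012) keep up with an opponent by imitation in one fixed, repeated symmetric game. Our learner may never see the same game twice. Minimax strategies for pairwise comparisons are known as maximal lotteries or von Neumann winners (Fishburn, 1984; Dudík et al., 2015).

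Our problem is a statistical instance of approachability (Blackwell, 1956). Rakhlin et al. (2011) showed that martingale convergence is necessary for approachability against an *adaptive* adversary. Online methods have since been applied to many i.i.d. instances (Haghtalab et al., 2023; Okoroafor et al., 2025; Hu et al., 2026). For multiaccuracy and multicalibration with boundedly many labels, ordinary fat-shattering or VC dimension suffices (Hu et al., 2022; Dwork et al., 2023). Our results show that this does not extend to approachability in general.

The closest theorem in spirit is the equivalence of private and online learnability (Alon et al., 2019; Bun et al., 2020). There, the Littlestone dimension enters through a constraint on the algorithm. We impose no such constraint.

## 2. Problem formulation and main results

We call our model *head-to-head learning*. There is a set $Z$ of outcomes and a class $H$ of utility functions $h:Z\to[0,1]$. For each $c\in[0,1]$, the set $Z$ includes a *sure payoff*, to which every $h$ assigns the value $c$.

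A *context matrix* $\mathbf R$ is a finite square matrix with entries in $Z$. It describes a symmetric game in which a player who takes action $a$ against action $b$ receives the outcome $R(a,b)$. An example is a pair $(\mathbf R,b)$, where $b$ is the mentor's action. Examples are drawn independently from an unknown distribution $\mathcal D$. To avoid questions of measurability, we let $\mathcal D$ have finite but arbitrarily large support. Logarithms written $\log$ are to base 2.

From $m$ examples, the learner produces a *decision rule* $\hat{\mathbf p}$, which maps context matrices to distributions over actions. The mentor's *lead* over a rule $\mathbf p$, and the performance of the rule, are

$$\mathtt{Lead}(\mathbf p,h)=\mathop{\mathbb E}_{(\mathbf R,b)\sim\mathcal D,\ a\sim\mathbf p(\mathbf R)}\big[h(R(b,a))-h(R(a,b))\big],\qquad \mathtt{Perf}(\mathbf p)=-\sup_{h\in H}\mathtt{Lead}(\mathbf p,h).$$

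If $R(a,b)$ is a vector of objectives that depends only on $a$, and $H$ consists of convex combinations, this is the criterion of Agarwal et al. Our lower bounds use the dependence on $b$ and do not apply to that special case.

The conditional law of $b$ given $\mathbf R$ is a rule with performance 0, by symmetry. We take this as the benchmark. The *sample complexity* $m_H(\varepsilon)$ is the least $m$ for which some randomized learner achieves $\mathbb E[\mathtt{Perf}(\hat{\mathbf p})]\ge-\varepsilon$ for every $\mathcal D$. We call $H$ *head-to-head learnable* if $m_H(\varepsilon)$ is finite for all $\varepsilon>0$.

**Complexity measures.** For independent uniform signs $\sigma_t$, let

$$\mathfrak R^{\rm seq}_m(H)=\sup_{z_1,\dots,z_m}\ \mathbb E\sup_{h\in H}\frac1m\sum_{t=1}^m\sigma_th(z_t),$$

where $z_t\in Z$ may depend on $\sigma_1,\dots,\sigma_{t-1}$. Forbidding this dependence gives the ordinary Rademacher complexity $\mathfrak R_m(H)$. By symmetrization, $m$ examples estimate the performance of any fixed rule with expected error $O(\mathfrak R_m(H)+1/\sqrt m)$.

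The class $H$ *shatters a tree of depth $L$ with margin $\gamma$* if there are outcomes $z_v$ and levels $s_v\in[0,1]$, indexed by binary strings $v$ of length less than $L$, with the following property. For every $\theta\in\{0,1\}^L$, some $h_\theta\in H$ satisfies

$$h_\theta(z_v)\ge s_v+\gamma\ \text{ if $v1$ is a prefix of }\theta,\qquad h_\theta(z_v)\le s_v-\gamma\ \text{ if $v0$ is a prefix of }\theta.$$

Rakhlin et al. (2015b) proved that three conditions are equivalent: $H$ is online learnable with absolute loss; $\mathfrak R^{\rm seq}_m(H)\to0$; and for every $\gamma>0$ the trees shattered with margin $\gamma$ have bounded depth.

**Main results.** Our first theorem characterizes learnability.

**Theorem 1** *A class $H$ is head-to-head learnable if and only if it is online learnable. More precisely:*

*(a) With $m$ examples, Algorithm 1 achieves $\mathbb E[\mathtt{Perf}(\hat{\mathbf p})]\ge-6\,\mathfrak R^{\rm seq}_m(H)$.*

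*(b) If $H$ shatters a tree of depth $L$ with margin $\gamma$, then $m_H(\gamma/4)>\dfrac{\log L}{\log\lceil4/\gamma\rceil}-2$.*

Suppose that $H$ is Boolean apart from the sure payoffs, with Littlestone dimension $L\ge1$. Then $\mathfrak R_m^{\rm seq}(H)=O(\sqrt{L/m})$ (Alon et al., 2021), and so

$$\tfrac13\log L-2\ <\ m_H(1/8)\ \le\ O(L).$$

**A special case: stochastic dominance.** Let the entries of $\mathbf R$ be real payoffs, and let $H$ consist of the thresholds $z\mapsto\mathbf 1\{z\ge t\}$. Then $\mathtt{Perf}\ge-\varepsilon$ says that the learner is within $\varepsilon$ of the mentor under every nondecreasing utility with range $[0,1]$. Write $m_K(\varepsilon)$ for the sample complexity when contexts have at most $K$ actions.

**Theorem 2** *For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that, for all sufficiently large $K$,*

$$c_\varepsilon\log\log K\ \le\ m_K(\varepsilon)\ \le\ (\log\log K)^{O(\log(1/\varepsilon))}.$$

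*The same bounds hold with $N$ in place of $K$ if the number of actions is unrestricted and all payoffs lie in $\{0,\dots,N\}$.*

Thus independence of the number of actions is lost even with a single, fully observed objective. Since $N$ thresholds have Littlestone dimension $\lfloor\log N\rfloor$, the upper bound also shows that Theorem 1(b) is tight up to a polynomial at constant accuracy.

**A class for which the online bound is tight.** For $s\ge1$, consider outcomes $(u,\rho)$, where $u$ is a binary string of length $2^s$ and $\rho\in\{1,2,4,\dots,2^s\}$ is a tolerance. Let $H_s$ consist of the *ideal-point* utilities

$$h_\theta(u,\rho)=\exp(-d(u,\theta)/\rho),\qquad\theta\in\{0,1\}^{2^s},$$

where $d$ is Hamming distance.

**Theorem 3** *For $m\ge2$ we have $\mathfrak R_m(H_s)=O(\sqrt{\log m/m})$, uniformly in $s$. Nevertheless,*

$$m_{H_s}(1/42)>0.6\,s-2,$$

*and Algorithm 1 attains accuracy $\varepsilon$ with $\lceil36(s+1)/\varepsilon^2\rceil$ examples.*

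The lower bounds in Theorems 2 and 3 hold even for a *rational* mentor: there is one utility in the class under which no action ever puts her behind.

**A consequence: outcome indistinguishability.** View $\mathbf p(\mathbf R)$ as a forecast of $b$, and consider the tests

$$T_h(\mathbf R,\mathbf p,b)=\mathbb E_{a\sim\mathbf p}[h(R(b,a))-h(R(a,b))].$$

These are sample-access tests in the sense of Dwork et al. (2021). Their mean is zero when $b$ is drawn from the forecast, and is $\mathtt{Lead}(\mathbf p,h)$ when $b$ is real. For thresholds, the tests have Rademacher complexity $O(1/\sqrt m)$, and the true conditional law passes all of them. By Theorem 2, learning a forecast that passes them takes a number of examples that grows without bound with the number of labels.

## 3. Intuition: two algorithms that do not work, and why the mentor stays ahead

This section is informal and is not used in the proofs.

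**Idea 1: maximize empirical performance.** Empirical leads converge uniformly over $h$ for each fixed rule, but they do not converge uniformly over rules. A rule that copies the mentor on the training contexts has empirical lead zero, whatever it does elsewhere.

**Idea 2: replace the class by a finite cover.** For thresholds, we could record the payoffs produced by a preliminary rule, keep only their $\varepsilon$-quantiles, and solve the resulting finite problem. However, the new rule produces new payoffs, and these may all fall between two adjacent quantiles. Refining the cover and repeating leads to a binary search that uses fresh examples at every step. Section 5 speeds this search up, but by Theorem 2 its cost cannot be made constant.

**Why the mentor stays ahead.** Suppose the mentor knows a long secret string. Her action is a copy of it with a random $1/k$ fraction left blank. The learner must submit a string with a similar fraction of blanks. Each string is then completed from the other, and a utility function examines the first place where the two completions disagree.

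One such examination is a single test in a shattered tree. It usually detects the learner's first error, however few errors there are. After $m$ examples, a $k^{-m}$ fraction of the secret has never been shown. If the secret is long enough, the learner has to guess somewhere.

## 4. Head-to-head learning: algorithm and analysis

For any function $g:Z\to\mathbb R$, the matrix with entries $g(R(a,b))-g(R(b,a))$ is skew-symmetric, so it defines a zero-sum game of value zero. Fix an optimal strategy $\mathbf f_g(\mathbf R)$ for this game. Then

$$\mathbb E_{a\sim\mathbf f_g(\mathbf R)}\big[g(R(b,a))-g(R(a,b))\big]\le0\qquad\text{for all }\mathbf R,b.\tag{1}$$

**Tool: an online learning algorithm.** We use the relaxation method of Rakhlin et al. (2012).

**Lemma 4** *There is an online algorithm that chooses $g_t:Z\to\mathbb R$ before seeing $(\sigma_t,z_t)\in\{\pm1\}\times Z$, and guarantees on every sequence that*

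$$\sup_{h\in H}\sum_{t=1}^m\sigma_th(z_t)\le\sum_{t=1}^m\sigma_tg_t(z_t)+m\,\mathfrak R^{\rm seq}_m(H).$$

**Proof** For a bounded function $S$ on $H$, let $\Phi_j(S)=\sup\mathbb E\sup_h[S(h)+\sum_{i\le j}\sigma'_ih(z'_i)]$. Here the $\sigma'_i$ are independent uniform signs, and the outer supremum is over outcomes $z'_i$ that depend on the earlier signs. Write $\delta_z(h)=h(z)$ and $S_t=\sum_{i\le t}\sigma_i\delta_{z_i}$, and choose

$$g_t(z)=\tfrac12\big[\Phi_{m-t}(S_{t-1}+\delta_z)-\Phi_{m-t}(S_{t-1}-\delta_z)\big].$$

For either value of $\sigma_t$, the quantity $\Phi_{m-t}(S_t)-\sigma_tg_t(z_t)$ equals the average of the two numbers $\Phi_{m-t}(S_{t-1}\pm\delta_{z_t})$. This average is at most $\Phi_{m-t+1}(S_{t-1})$. Summing over $t$ proves the lemma. ■

---

**Algorithm 1** (head-to-head learning for a general class)

**Given:** examples $(\mathbf R_1,b_1),\dots,(\mathbf R_m,b_m)$.

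In each round $t=1,\dots,m$:

- **Obtain** $g_t$ from the algorithm of Lemma 4.
- **Draw** $a_t\sim\mathbf f_{g_t}(\mathbf R_t)$ and a uniform sign $\sigma_t$.
- **Submit** $(\sigma_t,z_t)$, where $z_t=R_t(b_t,a_t)$ if $\sigma_t=1$, and $z_t=R_t(a_t,b_t)$ otherwise.

**Output** $\hat{\mathbf p}=\frac1m\sum_t\mathbf f_{g_t}$.

---

**Proof of Theorem 1(a)** Let $\mathbb E_t$ denote expectation given the pairs submitted before round $t$. Then $\mathbb E_t[\sigma_th(z_t)]=\frac12\mathtt{Lead}(\mathbf f_{g_t},h)$. Also $\mathbb E_t[\sigma_tg_t(z_t)]\le0$ by Eq. (1).

The class $\{(\sigma,z)\mapsto\sigma h(z)\}$ has the same sequential complexity as $H$, because multiplying uniform signs by predictable signs leaves them independent and uniform. Using Fact 10 (Appendix C) and then Lemma 4, we get

$$\begin{aligned}\mathbb E[-\mathtt{Perf}(\hat{\mathbf p})]&=\frac2m\,\mathbb E\sup_h\sum_t\mathbb E_t[\sigma_th(z_t)]\\&\le\frac2m\,\mathbb E\sup_h\sum_t\sigma_th(z_t)+4\mathfrak R_m^{\rm seq}(H)\\&\le\frac2m\,\mathbb E\sum_t\sigma_tg_t(z_t)+6\mathfrak R_m^{\rm seq}(H)\ \le\ 6\mathfrak R_m^{\rm seq}(H).\qquad■\end{aligned}$$

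## 5. An algorithm for stochastic dominance

This section proves the upper bounds of Theorem 2. Until Section 5.4, outcomes are sure payoffs or integers in $\{0,\dots,N\}$. The utilities are $h_t(z)=\mathbf 1\{z\ge t\}$ for $t\in[N]=\{1,\dots,N\}$, and we write $\mathtt{Lead}(\mathbf p,t)$ for the lead under $h_t$. We obtain accuracy $O(\varepsilon)$, which suffices after rescaling. Let $r=\lceil1/\varepsilon\rceil\ge2$.

### 5.1. A weaker goal: a short list

A *target* is a tuple $(t_1,\dots,t_r)\in[N]^r$. It is used only in the analysis. A *partition* divides $[N]$ into intervals, called cells. An *item* is a decision rule or an interval. Given $\mathcal D$ and a target:

- a rule $\mathbf p$ is *good* if $\frac1r\sum_i\mathtt{Lead}(\mathbf p,t_i)\le\varepsilon$;
- an interval is *good* if it has at least two points and contains some $t_i$.

An *$(\ell,m,B,\delta)$-finder* receives a partition with at most $2^\ell$ cells, together with *data* consisting of $m$ examples and random bits. It returns a list of at most $B$ items, each a rule or a cell. For every fixed partition, distribution and target, the list must contain a good item with probability at least $1-\delta$.

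If all cells are singletons, a good item must be a rule. So we want a finder with $\ell\ge\log N$.

**Lemma 5** *For all $\ell\ge1$ and $\delta\le1/2$, there is an $(\ell,m,B,\delta)$-finder with $m=O(r^2(\ell+\log(1/\delta)))$ and $B=1+\lceil2r\ln(2/\delta)\rceil$.*

**Proof** Run `Hedge` (Freund and Schapire, 1997) for $n$ rounds, with one expert for the left endpoint of each cell. Let $g_j$ be its mixture of thresholds in round $j$. Give expert $t$ the gain

$$\mathbb E_{a\sim\mathbf f_{g_j}(\mathbf R_j)}[h_t(R_j(b_j,a))-h_t(R_j(a,b_j))].$$

The mixture has nonpositive gain by Eq. (1), so every expert has total gain at most $O(\sqrt{n\ell})$. Let $\mathbf p$ be the average of the rules $\mathbf f_{g_j}$. By Azuma's inequality and a union bound, for some $n=O(r^2(\ell+\log(1/\delta)))$ we have $\mathtt{Lead}(\mathbf p,t)\le\varepsilon/2$ at all left endpoints, except with probability $\delta/2$.

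Now play $\mathbf p$ on $B-1$ fresh examples. Return $\mathbf p$ and the cells that contain the learner's outcomes.

Suppose that the endpoint bounds hold and $\mathbf p$ is not good. Then $\mathtt{Lead}(\mathbf p,t_i)>\varepsilon$ for some $i$. If $t$ is the left endpoint of the cell of $t_i$, then

$$\varepsilon/2<\mathtt{Lead}(\mathbf p,t_i)-\mathtt{Lead}(\mathbf p,t)\le\Pr[\,t\le R(a,b)<t_i\,].$$

So this cell is good, and it is omitted with probability at most $(1-\varepsilon/2)^{B-1}\le\delta/2$. ■

### 5.2. Amplifying a finder

The next lemma can nearly square $\ell$ while multiplying the number of examples by only $r+1$.

**Lemma 6** *Suppose there is an $(\ell,m,B,\delta)$-finder with $\ell$ even and $B\ge2$. Let $d\ge1$ be an integer such that*

$$3rB^{rd+1}\le2^{\ell/2}.\tag{2}$$

*Then there is a finder with parameters*

$$\ell'=d\ell/2,\qquad m'=(r+1)m,\qquad B'=\big(B(d+1)^r\big)^{r+1},\qquad\delta'=(r+1)(d+1)^r\delta.$$

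The algorithm repeatedly subdivides listed cells, reusing the same data. As in description-length arguments for adaptive data analysis (Dwork et al., 2015), reuse is safe because few partitions matter for a fixed target. The resulting list is much too long. To shorten it, we perform the search $r+1$ times and use later searches to reconstruct earlier ones.

**Proof** Given a partition with at most $2^{d\ell/2}$ cells, build a tree of intervals with root $[N]$ whose leaves are the cells. We can arrange that every internal node is divided into between $2$ and $2^{\ell/2}$ children, and that each root-to-leaf path has at most $d$ internal nodes.

Call a set $V$ of internal nodes *closed* if it contains the ancestors of its members. The maximal nodes outside a closed set $V$ form a partition $\mathcal P(V)$ with at most $2^{\ell/2}\max\{1,|V|\}$ cells. Adding to $V$ an internal node that is a cell of $\mathcal P(V)$ keeps it closed.

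---

**Algorithm 2** (amplified finder)

**Given:** independent data $S_1,\dots,S_{r+1}$ for the original finder. Set $V_0=\emptyset$.

*Forward pass.* In each stage $s=1,\dots,r+1$:

- **Define** $\mathrm{List}_s(W)$ as the original finder's output on data $S_s$ and partition $\mathcal P(V_{s-1}\cup W)$.
- **Enumerate** all *runs*. A run is a sequence of at most $rd+1$ items with $e_j\in\mathrm{List}_s(\{e_1,\dots,e_{j-1}\})$ for each $j$, in which every item before the last is an internal node.
- **Form** $V_s$ by adding to $V_{s-1}$ every internal node that occurs in a run.

*Backward pass.* Start with $Y=\emptyset$. For $s=r+1,\dots,1$:

- **Choose** for each $u\in Y$ an initial segment, possibly empty, of the path from the root to $u$. Let $W$ be the union of these segments.
- **Choose** $e\in\mathrm{List}_s(W)$. If $e$ is a rule or a leaf, report it and stop. Otherwise add it to $Y$.

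**Output** every item reported under some sequence of choices in the backward pass.

---

Each forward stage adds at most $2B^{rd+1}$ nodes, and every set $W$ used has at most $rd$ nodes. Thus $|V_{s-1}\cup W|\le3rB^{rd+1}$, and by Eq. (2) every partition used has at most $2^\ell$ cells. Each backward stage offers at most $B(d+1)^r$ choices, so the output has at most $B'$ items. Now fix $\mathcal D$ and a target.

**Step 1** *With probability at least $1-\delta'$, every stage has a run of good items that ends in a rule or a leaf.*

For each $i$, the internal nodes containing $t_i$ form a path from the root. A *prefix set* is a union of initial segments of these $r$ paths. There are at most $(d+1)^r$ prefix sets, and they do not depend on the data. Moreover, $V_{s-1}$ is independent of $S_s$. By a union bound, with probability at least $1-\delta'$, the list $\mathrm{List}_s(W)$ has a good item for every $s$ and every prefix set $W$.

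On this event, build a run by repeatedly picking a good item. The nodes picked so far, together with their ancestors, form a prefix set. Each of those ancestors was picked earlier or lies in $V_{s-1}$, so including them does not change the partition. Hence another good item is always available. No node is picked twice, and there are at most $rd$ good internal nodes. The run therefore reaches a rule or a leaf within $rd+1$ items.

Fix one such run for each stage.

**Step 2** *The backward pass can report the last item of one of these runs.*

We maintain the following invariant on entering stage $s$. There is a set $I\subseteq[r]$ of size $r+1-s$ such that $Y=\{u_i:i\in I\}$, where $u_i$ is an internal node containing $t_i$ and $u_i\notin V_s$. This holds for $s=r+1$ with $I=\emptyset$.

In the fixed run of stage $s$, let $e$ be the first internal node that contains no $t_i$ with $i\in I$. If there is none, let $e$ be the last item.

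Every node before $e$ lies in $V_s$ and contains some $t_i$ with $i\in I$. Since $V_s$ is closed and $u_i\notin V_s$, that node is an ancestor of $u_i$. The backward pass can therefore take $W$ to be the nodes before $e$ together with their ancestors. This recreates the partition on which $e$ was listed, so the pass can choose $e$.

If $e$ is the last item, we are done. Otherwise $e$ is a good internal node, and it contains $t_i$ for some $i\notin I$. Add $i$ to $I$ and set $u_i=e$. Since $e\notin V_{s-1}$ and $V_{s-1}\subseteq V_s$, the invariant is preserved. If we reach stage 1, then $I=[r]$, and $e$ must be the last item. ■

### 5.3. From lists to a decision rule

**Lemma 7** *Let $L=\max\{25,\lceil\log N\rceil\}$. There is an $(L,m,2^\beta,\frac12)$-finder with $m,\beta\le(\log L)^{O(\log r)}$ and $\beta\ge\log(3r)$.*

**Proof** Let $J=\lceil\log_{3/2}\log L\rceil$ and $\delta_0=\frac12((r+1)L^r)^{-J}$. Let $B_0$ be the list size that Lemma 5 gives for $\delta_0$; it does not depend on $\ell$. Set

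$$\beta=(r+1)^J\big(\log B_0+(r+1)\log L\big).$$

Start from Lemma 5, with $\ell_0$ the least even integer that is at least $(20r\beta)^2$. While $\ell_j<L$, apply Lemma 6 with $d_j=4\lceil\sqrt{\ell_j}\rceil$. Then $\ell_{j+1}$ is even and at least $\ell_j^{3/2}$, so at most $J$ applications are needed.

In each application $d_j+1\le4\sqrt L+5\le L$. The final failure probability is therefore at most $1/2$, and

$$\log B_{j+1}+(r+1)\log L\le(r+1)\big(\log B_j+(r+1)\log L\big).$$

Hence $\log B_j\le\beta$ throughout. Eq. (2) holds in each application because

$$\log(3r)+(rd_j+1)\beta\le(8r\sqrt{\ell_j}+2)\beta\le10r\beta\sqrt{\ell_j}\le\ell_j/2.$$

The number of examples is $(r+1)^J\cdot O(r^2(\ell_0+\log(1/\delta_0)))$. The bounds follow since $(r+1)^J=(\log L)^{O(\log r)}$. ■

Run this finder $T$ times independently on the partition into singletons, and let $\Lambda$ be the set of all listed rules. We first show that $\Lambda$ serves all targets at once.

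The function $t\mapsto\mathtt{Lead}(\mathbf p,t)$ is a difference of two nonincreasing functions with range $[0,1]$. Round both down to multiples of $1/r$. The rounded lead is within $\varepsilon$ of the true lead, and changes value at most $2r$ times.

For each target, consider the event that a list contains a rule whose rounded lead, averaged over the target, is at most $2\varepsilon$. This event has probability at least $1/2$. On any $2T$ lists, the rounded leads have at most $4rT2^\beta$ breakpoints in total, so these events produce at most $(4rT2^\beta+1)^r$ patterns. Take $T=\lceil Cr\beta\rceil$ for a large constant $C$. By Fact 11, except with probability $\varepsilon$, every target has a rule in $\Lambda$ with true average lead at most $3\varepsilon$.

Next let $\nu$ be any distribution on $[N]$, and let $t_i$ be the least $t$ with $\nu([1,t])\ge i/r$. Then

$$0\le\mathbb E_{t\sim\nu}h_t(z)-\frac1r\sum_ih_{t_i}(z)\le\frac1r\qquad\text{for every outcome }z.$$

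So some rule in $\Lambda$ has $\mathbb E_{t\sim\nu}\mathtt{Lead}(\mathbf p,t)\le4\varepsilon$. By the minimax theorem, some mixture of rules in $\Lambda$ has lead at most $4\varepsilon$ at every threshold.

Finally, draw $O(r^2(\beta+\log(rT)))$ fresh examples. By Fact 12, Hoeffding's inequality for the sure payoffs, and a union bound over $\Lambda$, they estimate all leads of all rules in $\Lambda$ to within $\varepsilon$, except with probability $\varepsilon$. Output the mixture whose largest estimated lead is smallest, or any rule if $\Lambda$ is empty.

With probability at least $1-2\varepsilon$, the output has lead at most $6\varepsilon$ at every threshold. Thus $(\log\log N)^{O(\log r)}$ examples give $\mathbb E[\mathtt{Perf}]\ge-8\varepsilon$.

### 5.4. Real payoffs and $K$ actions

Draw $r$ contexts, and let $G$ consist of their entries together with $+\infty$. Then $|G|\le rK^2+1$. Apply Section 5.3 to the thresholds in $G$, replacing each payoff by the number of these thresholds that it reaches. Let $\mathbf p$ be the result.

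Fix a real $t$, and let $t^+$ be the least element of $G$ with $t^+\ge t$. The two thresholds agree on a test context unless it has an entry in $[t,t^+)$. In that case its least entry in $[t,\infty)$ is strictly smaller than that of each of the $r$ drawn contexts. By symmetry this has probability at most $1/(r+1)$. Hence $\mathbb E[\mathtt{Lead}(\mathbf p,t)]\le9\varepsilon$ for each $t$.

Let $\hat{\mathbf p}$ be the average of $r^2$ independent copies of $\mathbf p$. For each player, the payoff distribution function under $\hat{\mathbf p}$ is an average of $r^2$ i.i.d. random distribution functions. Its expected uniform distance from its mean is $O(1/r)$. To see this, draw one point from each of the $r^2$ distributions and apply Jensen's inequality and Fact 12. Therefore $\mathbb E[\mathtt{Perf}(\hat{\mathbf p})]\ge-O(\varepsilon)$, which completes the upper bounds in Theorem 2.

## 6. Lower bounds

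All our lower bounds use the same actions and the same mentor. Only the outcomes differ.

Fix integers $k\ge3$ and $L$. A *coloring* is a map $x:[L]\to[k]$. A *draft* for $x$ consists of a color $c\in[k]$ and one bit for each position $j$ with $x(j)\ne c$. Positions of color $c$ are blank. There are at most $k2^L$ drafts.

If drafts $a$ and $b$ have different colors, their blanks are disjoint. The *completion* $a\triangleleft b\in\{0,1\}^L$ is then obtained by filling the blanks of $a$ from $b$.

For each $x$ we will define a context $\mathbf R_x$ whose actions are the drafts for $x$. For a *secret* $\theta\in\{0,1\}^L$, the distribution $\mathcal D_\theta$ draws $x$ uniformly. The mentor then picks a uniform color and writes $\theta_j$ at every position $j$ that is not blank. A draft has an *error* at $j$ if it writes a bit other than $\theta_j$ there.

**Lemma 8** *Let $\alpha>0$. Suppose that for each $\theta$ there is $h_\theta\in H$ with the following property. For every $x$ and every draft $a$, the mentor's lead over $a$ under $h_\theta$, averaged over her color, is nonnegative, and it is at least $\alpha$ if $a$ has an error. If $L\ge k^{m+2}$, then for every learner with $m$ examples there is a $\theta$ such that, under $\mathcal D_\theta$,*

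$$\mathbb E[\mathtt{Perf}(\hat{\mathbf p})]\le-\alpha\big(1-ke^{-k^2/4}\big)<-\alpha/2.$$

**Proof** Draw $\theta$ uniformly. Let $x_t$ and $c_t$ be the coloring and the mentor's color in training example $t$. Let $x$ be the test coloring and $a$ the learner's draft. We may reveal all colorings to the learner.

Call position $j$ *hidden* if $x_t(j)=c_t$ for every $t$. Condition on the colorings and the training colors. The bits of $\theta$ at hidden positions are then uniform and independent of $a$. Let $N_c$ count the hidden positions with $x(j)\ne c$. A draft of color $c$ writes a bit at each of them. So the conditional probability that $a$ has no error is at most $\sum_c2^{-N_c}$.

Each $N_c$ is binomial with $L$ trials and success probability $\pi=(1-1/k)k^{-m}\ge k^{-m}/2$. Therefore

$$\Pr[a\text{ has no error}]\le k(1-\pi/2)^L\le k\exp(-Lk^{-m}/4)\le ke^{-k^2/4}<\tfrac12.$$

The mentor's test color is independent of $(\theta,x,a)$. Hence $\mathbb E[\mathtt{Lead}(\hat{\mathbf p},h_\theta)]\ge\alpha(1-ke^{-k^2/4})$ on average over $\theta$, and so also for some fixed $\theta$. ■

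**Lemma 9** *Let $a$ have color $c$, and let $b$ be the mentor's draft, of color $c'\ne c$.*

*(i) Wherever $a\triangleleft b$ and $b\triangleleft a$ differ, $b\triangleleft a$ agrees with $\theta$. If $a$ has no error, the two completions are equal.*

*(ii) If the first error of $a$ is at $j$ and $c'\ne x(j)$, then both completions agree with $\theta$ before $j$, and they differ at $j$.*

**Proof** The completions differ exactly where both drafts write a bit and the bits disagree. Since $b$ has no errors, this gives (i). In (ii), neither draft has an error before $j$, and both write a bit at $j$. ■

In the three constructions below, both players receive the same outcome if their drafts have the same color or their completions are equal. We specify the outcomes in the remaining case. Testing a first disagreement is a device familiar from one-way communication lower bounds (Miltersen et al., 1998; Feldman and Xiao, 2015). Here neither player alone determines where the test takes place.

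**Proof of Theorem 1(b)** Let $k=\lceil4/\gamma\rceil$, and take $z_v$, $s_v$ and $h_\theta$ from the shattered tree. Note that $\gamma\le1/2$. Let $v$ be the longest common prefix of the two completions. The player whose completion continues with 1 receives $z_v$, and the other receives the sure payoff $s_v$. If $v$ is a prefix of $\theta$, the player whose next bit is correct leads by at least $\gamma$ under $h_\theta$.

If $a$ has no error, the lead is zero by Lemma 9(i). Otherwise let $c$ be its color and $j$ its first error. By Lemma 9, the mentor leads by at least $\gamma$ for each of the $k-2$ colors outside $\{c,x(j)\}$. Her lead is 0 for color $c$, and at least $-1$ for color $x(j)$. The average is at least

$$\frac{(k-2)\gamma-1}{k}\ge\gamma-\frac2k\ge\frac\gamma2.$$

Apply Lemma 8 with $\alpha=\gamma/2$. ■

If $H$ is not online learnable, it shatters arbitrarily deep trees with some fixed margin $\gamma$, and so $m_H(\gamma/4)=\infty$. Together with part (a), this proves the equivalence in Theorem 1.

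**Proof of the lower bounds in Theorem 2** For a string $w$ of length at most $L$, let $\mathrm{lo}(w)$ be the integer whose $L$-bit expansion is $w$ followed by zeros. Let $\mathrm{hi}(w)=\mathrm{lo}(w)+2^{L-|w|}$, and let $h_\theta$ be the threshold at $\mathrm{hi}(\theta)$. Then

$$h_\theta(\mathrm{hi}(w))-h_\theta(\mathrm{lo}(w))=\mathbf 1\{w\text{ is a prefix of }\theta\}.\tag{3}$$

Let $k\ge5$ be odd. Say that color $c'$ *outranks* color $c$ if $(c'-c)\bmod k\in\{1,\dots,(k-1)/2\}$. Of any two distinct colors, exactly one outranks the other. Let $w$ be the outranking player's completion, up to and including the first disagreement. That player receives the payoff $\mathrm{hi}(w)$, and the other receives $\mathrm{lo}(w)$.

If the learner outranks the mentor, then $w$ is not a prefix of $\theta$ by Lemma 9(i), and the lead is zero. If the mentor outranks the learner, her lead is nonnegative by Eq. (3). So she is never behind.

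Suppose that $a$ has its first error at $j$. By Lemma 9, the mentor's lead is 1 whenever her color outranks that of $a$ and differs from $x(j)$. There are at least $(k-3)/2$ such colors, so Lemma 8 applies with $\alpha=(k-3)/(2k)$.

Since $\varepsilon<1/2$, we can fix $k$ so that $\alpha(1-ke^{-k^2/4})>\varepsilon$. Then more than $\log_kL-2$ examples are necessary. The contexts have at most $k2^L$ actions and payoffs in $\{0,\dots,2^L\}$. Take $L=\lfloor\log(K/k)\rfloor$ or $L=\lfloor\log N\rfloor$, respectively. ■

**Proof of the lower bound in Theorem 3** Let $k=3$ and $L=2^s$. Let $D\ge1$ be the Hamming distance between the completions, and let $\rho$ be the power of two with $D\le\rho<2D$. Each player receives the outcome consisting of its own completion and $\rho$.

Suppose that $a$ has $E$ errors, of which $E'$ lie at positions of the mentor's color. The learner's completion is at distance $E$ from $\theta$, the mentor's is at distance $E'$, and $D=E-E'$. Her lead is therefore

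$$e^{-E'/\rho}\big(1-e^{-D/\rho}\big)\ge0.$$

If $E>0$, one of the two colors other than that of $a$ has $E'\le E/2$. For that color, $D\ge\max\{E',1\}$, so the lead is at least $e^{-1}(1-e^{-1/2})>1/7$. Lemma 8 with $\alpha=1/21$ gives $m_{H_s}(1/42)>s\log_32-2>0.6s-2$. ■

The remaining claims of Theorem 3 are proved in Appendix B.

## 7. Conclusions and open questions

We have shown that online learnability is necessary, as well as sufficient, for keeping up with a mentor in random symmetric games. Being able to evaluate every decision rule from a small sample does not imply being able to find a good one. The benefit of i.i.d. data over the online bound is very large for thresholds, and only a constant factor for ideal-point utilities.

We have not determined the sample complexity of every class. In particular, the class in Theorem 3 is real-valued, and we do not prove an analogue for Boolean classes of bounded VC dimension. For thresholds, we do not know whether $\mathrm{poly}(1/\varepsilon)\log\log K$ examples suffice.

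Another question concerns the comparisons of Appendix A with the cubes removed. The learner would then have to beat the mentor about as often as it loses to her, under every convex combination of objectives. These comparisons are transitive, and our construction does not apply to them. We do not know whether their sample complexity is independent of the number of actions.

## Appendix A. Application to a fixed number of objectives

Here a context is a matrix $\mathbf M$ with one row per action, $n$ columns of objectives, and entries in $[-1,1]$, as in Agarwal et al. (2014). For a probability vector $\mathbf q$, say that $a$ *beats* $b$ if

$$\sum_{o=1}^nq(o)\big(M(a,o)-M(b,o)\big)^3>0.$$

This is an instance of the additive difference model of Tversky (1969), in which large differences count disproportionately. It fits our model by letting $R(a,b)$ be the vector of cubed differences and $h_{\mathbf q}(z)=\mathbf 1\{\mathbf q^\top z>0\}$. The mentor's lead is then her probability of winning minus her probability of losing. The class has VC dimension at most $n$.

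**Proposition** *Let $n=144$. For every $m$ and every learner with $m$ examples, there is a distribution under which $\mathbb E[\mathtt{Perf}(\hat{\mathbf p})]<-1/8$.*

**Proof** Use drafts with $k=4$ and $L=4^{m+2}$. Encode a string $u$ by the number $\langle u\rangle=\sum_ju_j4^{-j}$. For drafts of different colors, put

$$\Psi_1(a,b)=\langle b\triangleleft a\rangle^2-\langle a\triangleleft b\rangle^2,\qquad\Psi_2(a,b)=2\langle a\triangleleft b\rangle-2\langle b\triangleleft a\rangle,$$

and let both functions vanish for equal colors. Both are antisymmetric. For different colors, $\Psi_1+\langle\theta\rangle\Psi_2$ is positive exactly when $\langle a\triangleleft b\rangle$ is closer to $\langle\theta\rangle$ than $\langle b\triangleleft a\rangle$ is.

We now express $\Psi_1$ and $\Psi_2$ as sums of cubed differences. Fix colors $c<c'$ for $a$ and $b$. Each encoded completion is a function of $a$ plus a function of $b$. So $\Psi_1$ is a sum of four products $\phi(a)\psi(b)$, and $\Psi_2$ is a sum of two.

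For one such product, extend $\phi$ by zero outside color $c$ and $\psi$ by zero outside color $c'$. Let $\chi$ be the indicator of color $c$, and write $\Delta\phi=\phi(a)-\phi(b)$. The antisymmetric function $-\Delta\chi\,\Delta\phi\,\Delta\psi$ equals $\phi(a)\psi(b)$ on colors $(c,c')$, and vanishes unless the two colors are $c$ and $c'$. By the identity

$$24xyz=(x+y+z)^3+(x-y-z)^3+(y-x-z)^3+(z-x-y)^3,$$

it is the sum of the cubed differences of four columns.

Over the six pairs of colors, this gives 96 columns for $\Psi_1$ and 48 for $\Psi_2$. None of them depends on $\theta$. Scale all columns by a common positive factor so that they lie in $[-1,1]$. Let $\mathbf q_\theta$ give weight proportional to 1 to each column of the first group, and to $\langle\theta\rangle$ to each column of the second. Under $\mathbf q_\theta$, the closer completion wins.

A draft with no error always ties with the mentor. Suppose that $a$ has color $c$ and its first error at $j$. If the mentor's color is outside $\{c,x(j)\}$, Lemma 9 shows that her encoded completion is within $4^{-j}/3$ of $\langle\theta\rangle$, while the learner's is at least $2\cdot4^{-j}/3$ away. So she wins for two colors, ties for one, and at worst loses for one. Apply Lemma 8 with $\alpha=1/4$. ■

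## Appendix B. Complexity of the ideal-point class

Sure payoffs add to a Rademacher sum a term of mean zero that does not depend on $h$, so we may ignore them.

Hamming distance on binary strings is squared Euclidean distance. Since the Gaussian kernel is positive semidefinite, there are unit vectors $\varphi_\rho(u)$ with $\varphi_\rho(u)^\top\varphi_\rho(\theta)=\exp(-d(u,\theta)/\rho)$. Place the vectors for different $\rho$ in orthogonal subspaces.

**Sequential complexity.** We have $h_\theta(u,\rho)=w_\theta^\top\varphi_\rho(u)$, where $w_\theta=\sum_\rho\varphi_\rho(\theta)$ has norm $\sqrt{s+1}$. For predictable outcomes $z_t=(u_t,\rho_t)$, the vector $X=\sum_t\sigma_t\varphi_{\rho_t}(u_t)$ satisfies $\mathbb E\|X\|^2\le m$. Hence $\mathfrak R_m^{\rm seq}(H_s)\le\sqrt{(s+1)/m}$, and Theorem 1(a) gives the upper bound in Theorem 3.

**Ordinary complexity.** Now fix $z_1,\dots,z_m$. Given $\theta$, let $u_i$ be a nearest string to $\theta$ among the $u_t$, and let $\Delta=d(u_i,\theta)$. Divide the indices $t$ into three groups.

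- If $\rho_t\le\Delta/m$, then $h_\theta(z_t)\le e^{-m}\le1/m$.
- If $\rho_t>m\Delta$, then $|h_\theta(z_t)-h_{u_i}(z_t)|\le\Delta/\rho_t\le1/m$.
- The remaining indices involve at most $2\log m+1$ values of $\rho$. By Cauchy–Schwarz, they contribute at most $\sqrt{2\log m+1}\,\|X\|$ to the Rademacher sum.

It follows that

$$\sup_\theta\sum_t\sigma_th_\theta(z_t)\le1+\max_{i,\tau}\sum_{t:\rho_t>\tau}\sigma_th_{u_i}(z_t)+\sqrt{2\log m+1}\,\|X\|.$$

The maximum is over at most $m(m+1)$ Rademacher sums with fixed coefficients in $[0,1]$, so its expectation is $O(\sqrt{m\log m})$. Since $\mathbb E\|X\|\le\sqrt m$, we obtain $\mathfrak R_m(H_s)=O(\sqrt{\log m/m})$.

## Appendix C. Standard inequalities

**Fact 10 (Rakhlin et al., 2015a, Theorem 2)** *For any bounded class $G$ and any random sequence $X_1,\dots,X_m$,*

$$\mathbb E\sup_{g\in G}\frac1m\sum_{t=1}^m\big(\mathbb E[g(X_t)\mid X_1,\dots,X_{t-1}]-g(X_t)\big)\le2\,\mathfrak R_m^{\rm seq}(G).$$

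**Fact 11 (Haussler and Welzl, 1987)** *Let $T\ge16$. Consider a family of events, each of probability at least $1/2$, that produces at most $\Pi$ membership patterns on any $2T$ points. The probability that some event contains none of $T$ independent sample points is at most $2\Pi\,2^{-T/4}$.*

**Fact 12 (Massart, 1990)** *If $F_n$ is the empirical distribution function of $n$ independent draws from a distribution function $F$, then $\Pr[\sup_t|F_n(t)-F(t)|>\eta]\le2e^{-2n\eta^2}$ for all $\eta>0$.*
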